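# Uniformly Optimal Thompson Sampling for Mean-Variance Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mean-variance bandit, the player is rewarded for the average of her observations and penalized for their spread. Exploration is therefore costly even between two equally good arms. We give a Thompson Sampling algorithm for Gaussian arms with unknown means and variances, and prove a finite-horizon regret bound for every risk tolerance and every instance, ties included. Its leading term is

$$\sum_i \frac{\Delta_i+\Gamma_i^2}{D_i}\,\log_+\frac{n\Delta_i^3}{\Delta_i+\Gamma_i^2},$$

where $\Delta_i$ is the gap in mean-variance, $\Gamma_i$ is the gap in mean, and $D_i$ is an explicit divergence. A lower bound shows that this term is optimal, including its constant, even when the gaps shrink with the horizon $n$. The same algorithm has the optimal worst-case order $n^{2/3}$. Policies with the usual guarantee on suboptimal pulls cannot match this bound, and can miss it by a power of $n$.

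## 1 Introduction

A player in a multi-armed bandit (MAB) repeatedly chooses among arms with unknown reward distributions. In the classical problem only her total reward matters. An investor or a clinician also cares about how much the rewards fluctuate. The mean-variance criterion expresses this by subtracting the empirical variance of the reward sequence from a multiple of its empirical mean.

This criterion is not additive over time. Mixing arms with different means creates variance, so a suboptimal pull remains expensive as the gap tends to zero. A late move to a slightly better arm can even do harm. We determine the regret while accounting for both effects.

### 1.1 Related Work

Sani et al. (2012) formulated the problem. They analyzed a confidence-bound policy, which can have linear regret on ties, and a separate explore-then-commit policy with regret of order $n^{2/3}$. Vakili and Zhao (2016) proved logarithmic bounds with weights $\Delta_i+\Gamma_i^2$ and a worst-case lower bound of order $n^{2/3}$. Their logarithmic lower bound concerns one-parameter families. Cassel et al. (2018) treated more general functionals of the empirical distribution.

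Our starting point is Zhu and Tan (2020), who brought Thompson Sampling to this setting. Their main result (Theorem 3) concerns the algorithm MVTS, on Gaussian arms with variances at most one and a unique optimal arm. It states that the expected pseudo-regret divided by $\log n$ is asymptotically at most

$$\sum_{i\ge2}\max\Big\{\frac{2}{\Gamma_i^2},\frac1{h(\sigma_i^2/\sigma_1^2)}\Big\}\Big(\Delta_i+2\max_j(\mu_i-\mu_j)^2\Big),\qquad h(x)=\tfrac12(x-1-\log x).\tag{1}$$

They claim optimality only for extreme risk tolerances.

Later work obtained sharp constants for the *additive* regret $\sum_i\Delta_i\mathbb E[T_{i,n}]$, where $T_{i,n}$ counts the pulls of arm $i$. Baudry et al. (2021) did so for CVaR, and Chang and Tan (2022) for many risk functionals on multinomial arms. Chang (2026) reports such a result for continuous functionals on a class containing Gaussian arms. These constants have the form found by Lai and Robbins (1985) and Burnetas and Katehakis (1996); see Cowan and Katehakis (2015) for general scores. All these results fix the instance and omit the cost of mixing arms.

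For risk-neutral bandits, Lai (1987) obtained sharp constants uniformly over shrinking gaps, with $\log(n\Delta^2)$ in place of $\log n$. Lattimore (2018) proved finite-time refinements, and our lower bound is formulated in the same spirit. A cubed gap inside the logarithm appears in Harding and Kandasamy (2025). They study best-arm identification with a known cost per sample, up to logarithmic factors.

### 1.2 Contributions

- **An anchored algorithm.** AMVTS penalizes each Thompson sample for its distance from the mean of the recently favored arm.
- **A uniformly sharp regret bound.** Theorems 1 and 3 have the same leading term. They give the optimal constant on fixed instances, the optimal constant for shrinking gaps, and the optimal worst-case order.
- **A separation from existing guarantees.** By Theorem 4, a policy that pulls the worse of two arms $O(\Delta^{-2}\log n)$ times cannot be uniformly optimal. Neither can a policy that does not know $n$.
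- **A horizon-free version.** It keeps the optimal fixed-instance constant. On ties, its regret can be made to grow as slowly as consistency allows (Theorem 2).

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states the results, Section 5 works through an example, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Problem formulation

An instance $\nu$ has $K\ge2$ arms. Arm $i$ yields independent Gaussian rewards with unknown parameter $\theta_i=(\mu_i,\sigma_i^2)\in\mathbb R\times(0,\infty)$. In round $t$ the player pulls arm $A_t$ and observes $X_t$. A policy may be randomized and may depend on the horizon $n$.

**Definition 1.** For a risk tolerance $\rho\ge0$, the *mean-variance* of $(m,v)$ is $\mathrm{MV}(m,v)=\rho m-v$. We write $\mathrm{MV}_i=\mathrm{MV}(\theta_i)$.

Label the arms so that arm 1 is optimal, not necessarily uniquely. Put

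$$\Delta_i=\mathrm{MV}_1-\mathrm{MV}_i,\qquad \Gamma_{ij}=\mu_i-\mu_j,\qquad \Gamma_i=\Gamma_{1i},\qquad w_i=\Delta_i+\Gamma_i^2 .$$

**Definition 2.** With $\bar X=\frac1n\sum_{t\le n} X_t$, the *expected regret* is

$$R_n=n\,\mathrm{MV}_1-\mathbb E\Big[\rho\sum_{t\le n}X_t-\sum_{t\le n}(X_t-\bar X)^2\Big].$$

This is the regret of Zhu and Tan. A policy is *consistent* if $R_n=O(n^\alpha)$ for all $\alpha>0$ on every instance with a unique optimal arm.

**Definition 3.** The *pseudo-regret* is

$$Q_n=\sum_iT_{i,n}\Delta_i+\frac1n\sum_{i<j}T_{i,n}T_{j,n}\Gamma_{ij}^2=\min_{m\in\mathbb R}\sum_{t\le n}\big(\Delta_{A_t}+(\mu_{A_t}-m)^2\big).\tag{2}$$

The minimum is attained at $\bar\mu=\frac1n\sum_t\mu_{A_t}$. The pseudo-regret of Zhu and Tan counts each pair of arms twice, so it is at least $Q_n$.

Throughout, $\Theta\subset\mathbb R\times(0,\infty)$ is an arbitrary compact set containing the $\theta_i$. The player does not know it. The letters $C,c$ denote positive constants that depend only on $K,\rho,\Theta$ and may change from line to line. They do not depend on $n$ or on the gaps.

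**Lemma 1.** For every policy and $\varepsilon\in(0,1]$, we have $|R_n-\mathbb EQ_n|\le\varepsilon\,\mathbb EQ_n+C/\varepsilon$.

For $\theta=(m,v)$ and $\theta'=(m',v')$, define

$$\mathrm{KL}(\theta,\theta')=\frac{(m-m')^2}{2v'}+h\Big(\frac v{v'}\Big),\qquad D(\theta,x)=\inf_{\mathrm{MV}(\theta')\ge x}\mathrm{KL}(\theta,\theta'),\qquad D_i=D(\theta_i,\mathrm{MV}_1).$$

If $\rho=0$, then $D_i=h(\sigma_i^2/\sigma_1^2)$. If $\rho>0$, then

$$D_i=\frac{v_i+\Delta_i-\sigma_i^2}{\rho^2}+\frac12\log\frac{v_i}{\sigma_i^2},\tag{3}$$

where $v_i$ is the positive root of $v^2+\rho^2v=(\Delta_i-\sigma_i^2)^2+\rho^2\sigma_i^2$.

**Definition 4.** Arm $i$ is *resolvable* if $n\Delta_i^3>w_i$. For a resolvable arm, put $\ell_i=\log(n\Delta_i^3/w_i)$ and $\eta_i=w_i/\Delta_i^2$. For any other arm, put $\eta_i=(n^2w_i)^{1/3}$. Define

$$\Phi_n=\sum_{i\text{ resolvable}}\frac{w_i}{D_i}\,\ell_i,\qquad H_n=1+\sum_i\eta_i,\qquad \Psi_n=\Phi_n+H_n .$$

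We have $D_i\asymp\Delta_i^2$ (Lemma S-1). A resolvable arm thus contributes about $\ell_i$ times as much to $\Phi_n$ as to $H_n$.

## 3 An algorithm for mean-variance MAB

### 3.1 The sampling distribution

Let $\hat\theta_{i,s}=(\hat\mu_{i,s},\hat\sigma^2_{i,s})$ be the sample mean and unbiased sample variance of the first $s\ge2$ rewards of arm $i$. Set

$$\Lambda_{i,s}(m,v)=\frac{s(m-\hat\mu_{i,s})^2}{2v}+(s-1)\,h\Big(\frac{\hat\sigma_{i,s}^2}{v}\Big).$$

Under the reference prior $dm\,dv/v$, the posterior density is proportional to $v^{-3/2}e^{-\Lambda_{i,s}}$. Honda and Takemura (2014) showed that this posterior explores too little in the risk-neutral problem. We therefore thicken its tail, as Jin et al. (2022) do in a different way for one-parameter families. We sample from the density proportional to

$$v^{-3/2}\exp\Big(-\Lambda_{i,s}+\sqrt{\Lambda_{i,s}}\Big).\tag{4}$$

Exact sampling is simple. Draw $\hat\sigma_{i,s}^2/v$ from the Gamma law with shape and rate $(s-1)/4$, then draw $m\sim\mathcal N(\hat\mu_{i,s},2v/s)$. Accept with probability $\exp(-(\sqrt{\Lambda_{i,s}}-1)^2/2)$, and otherwise repeat.

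### 3.2 Anchored Thompson Sampling

Suppose the player has spent $t$ rounds on an arm with mean $m_0$, and then moves for good to an arm with mean $m$. By (2), the move costs $\frac tn(m-m_0)^2$ per remaining round. Our algorithm subtracts a version of this cost from each sample. Let $p(x)=\min\{x^2,1\}$ and $t_k=2^kK$. *Epoch* $k$ consists of the $t_k$ rounds $t_k<t\le t_{k+1}$.

**Algorithm 1: Anchored Mean-Variance Thompson Sampling (AMVTS).** The input is a deterministic sequence of weights $\lambda_k\in(0,1]$.

1. Pull each arm twice. Let the anchor $a_1$ be any arm.
2. For $k=1,2,\dots$:
   - Let $\bar m_k$ be the sample mean of arm $a_k$ after round $t_k$. Put $F_k(m,v)=\rho m-v-\lambda_k\,p(m-\bar m_k)$.
   - In each round $t$ of epoch $k$, draw $\tilde\theta_{i,t}$ from (4) with $s=T_{i,t-1}$, independently for each arm. Pull an arm maximizing $F_k(\tilde\theta_{i,t})$.
   - Let $a_{k+1}$ be an arm pulled most often in epoch $k$.

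We write $M$ for the epoch containing round $n$. When $\lambda_k=t_k/n$, the anchors follow an inexact proximal iteration with doubling regularization. Such schedules are familiar in stochastic convex optimization (Allen-Zhu, 2018; Feldman et al., 2020).

## 4 Regret analysis

### 4.1 Regret analysis for a known horizon

**Theorem 1.** For every $n$, every $\nu\in\Theta^K$ and every $\varepsilon\in(0,1]$, AMVTS with $\lambda_k=t_k/n$ satisfies

$$R_n\le(1+\varepsilon)\,\Phi_n+C\varepsilon^{-2}H_n .$$

**Remark 1 (The assumptions).** The theorem allows ties, equal means, equal variances and any $\rho\ge0$. The algorithm uses neither $\varepsilon$ nor a bound on the variances.

**Remark 2 (The logarithm).** We have $\ell_i=\log(n_i\Delta_i^2)$ with $n_i=n\Delta_i/w_i$. Thus $\Phi_n$ has the form of Lai's bound with a shortened horizon $n_i$ for each arm. Well after round $n_i$, a gain of $\Delta_i$ no longer pays for shifting the mean by $\Gamma_i$.

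### 4.2 Regret analysis for an unknown horizon

Write $C^*(\nu)=\sum_{i:\Delta_i>0}w_i/D_i$.

**Theorem 2.** Run AMVTS with nonincreasing weights $\lambda_k\to0$ that do not depend on $n$. Fix an instance.

(a) If all optimal arms have the same mean, then $R_n/\log n\to C^*(\nu)$.

(b) Otherwise $R_n=O(\lambda_M^{-2}\log n)$. On such an instance, every consistent policy has $R_n/\log n\to\infty$.

**Remark 3 (Ties).** Let $f>0$ satisfy $f(n)/\log n\to\infty$. The weights $\lambda_k=\min\{1,\sup_{n>t_k}\sqrt{\log n/f(n)}\}$ give regret $O(f(n))$ in case (b). Vakili and Zhao (2016) state a bound of this order for a forced-exploration policy, which does not have property (a).

### 4.3 Comparisons with lower bounds

A policy can improve appreciably on $\Phi_n$ at one instance only by doing far worse than Theorem 1 at another.

**Theorem 3.** There is a compact set $\Theta'\supseteq\Theta$, depending only on $\Theta$ and $\rho$, with the following property. Fix $\nu\in\Theta^K$ and $\varepsilon\in(0,1]$. For each suboptimal arm $i$ there is an instance $\nu^{(i)}\in(\Theta')^K$, independent of $n$, in which only arm $i$ is changed and arm $i$ is uniquely optimal.

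If $\kappa\ge1$ and a policy satisfies $R_n(\nu^{(i)})\le\kappa\Psi_n(\nu^{(i)})$ for all these $i$, then

$$R_n(\nu)\ge(1-\varepsilon)\,\Phi_n(\nu)-C(\varepsilon^{-3}+\log\kappa)\,H_n(\nu).$$

**Corollary 1.** AMVTS with $\lambda_k=t_k/n$ has the following properties.

(a) On a fixed instance whose optimal arms have the same mean, $R_n/\log n\to C^*(\nu)$. Every consistent policy has $\liminf R_n/\log n\ge C^*(\nu)$ there.

(b) Along any sequence of horizons and instances in $\Theta^K$ with $\Phi_n/H_n\to\infty$, we have $R_n/\Phi_n\to1$.

(c) For all $\nu\in\Theta^K$, we have $R_n\le C\big(\sqrt n+(n\max_i|\Gamma_i|)^{2/3}\big)$. No policy has worst-case regret $o(n^{2/3})$ on every compact set of two-armed instances.

**Remark 4 (The bound (1)).** The constant $C^*(\nu)$ replaces (1), and no consistent policy has a smaller one. In fact, (1) cannot hold for all instances. Take $\rho=1$, $\theta_1=(\frac12+\Delta,\frac34)$ and $\theta_2=(0,\frac14)$. As $\Delta\to0$, (1) stays bounded while $C^*\asymp\Delta^{-2}$. The instance $\nu^{(2)}$ is within $O(\Delta)$ of $\nu$ by Lemma S-1(c), so (1) would give logarithmic regret there too. Lemma 1 and Theorem 3 then give a contradiction for small $\Delta$.

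We next compare Theorem 1 with the usual form of guarantee. Let $K=2$. Call a policy *pull-efficient* if, for every $\alpha>0$, it satisfies $\mathbb ET_{2,n}=O(n^\alpha/\Delta_2^2)$ uniformly on each compact parameter set. This includes every policy whose additive regret is $O(\Delta_2^{-1}\log n)$ uniformly on compact sets.

**Theorem 4.** (a) Let $\nu_n\in\Theta^2$ have $\Delta_2=n^{-\beta}$, where $0<\beta<1/2$. Every pull-efficient policy satisfies

$$R_n(\nu_n)\ge(1-2\beta-o(1))\,\frac{w_2}{D_2}\log n .$$

(b) Suppose a policy does not depend on $n$ and, for every $\alpha>0$, has $R_n\le O(n^\alpha\Psi_n)$ uniformly on each compact set. Then it is pull-efficient.

When $|\Gamma_2|$ is bounded away from zero and $\beta<1/3$, AMVTS has $1-3\beta$ in place of $1-2\beta$. Part (b) therefore shows that Theorem 1 requires knowledge of the horizon.

### 4.4 Proof sketch of Theorem 1

Use the norm $\|(m,v)\|=(\rho+2)|m|+|v|$, for which $\mathrm{MV}$ and every $F_k$ are 1-Lipschitz. Let $d$ be one plus the largest value of any $w_i$ on $\Theta^K$. Write

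$$\Lambda^*_{i,s}=\Lambda_{i,s}(\theta_i),\qquad \tilde\Lambda_{i,t}=\Lambda_{i,T_{i,t-1}}(\tilde\theta_{i,t}).$$

We need two bounds on the sampling distribution, both free of powers of $s$.

**Lemma 2 (Tail upper bound).** For $y\ge0$, both $\mathbb P(\Lambda_{i,s}^*\ge y)$ and $\mathbb P(\tilde\Lambda_{i,t}\ge y\mid\text{past})$ are at most $Ce^{-y+2\sqrt y}$, and hence at most $Ce^{-y/2}$.

Call $(m,v)$ *$x$-favorable* for arm $i$ if $\sigma_i^2-v-(\rho+2)|m-\mu_i|\ge-x$. Such a point satisfies $F_k(m,v)\ge F_k(\theta_i)-x$, whatever the anchor. Let $G_{i,s}(x)$ be the probability under (4) of an $x$-favorable draw.

**Lemma 3 (Tail lower bound).** For $0<x\le d$, we have $\sum_{s\ge2}\mathbb E[1/G_{i,s}(x)-1]\le C/x^2$.

Within an epoch, the player faces an ordinary bandit with penalized losses. Define

$$P_{k,i}=\Delta_i+\lambda_kp(\mu_i-\mu_{a_k}),\qquad g_{k,i}=P_{k,i}-\min_jP_{k,j},\qquad z_k=\frac K{t_k}\sum_{t\in\text{epoch }k}g_{k,A_t}.$$

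The next anchor receives at least $t_k/K$ pulls, so

$$g_{k,a_{k+1}}\le z_k.\tag{5}$$

**Lemma 4.** For any weights and every $x>0$, we have $\sum_kt_k\,\mathbb P(z_k>x)\le C/x^2$.

This bound is summed over all epochs and contains no logarithm. With (5), it limits the total cost of poor anchors and of anchor movements to $O(H_n)$. When the anchor is good, a resolvable arm $i$ receives about $\ell_i/D_i$ pulls by round $n_i$. After that, the penalty suppresses further pulls. These pulls produce $\Phi_n$.

## 5 A worked example

We evaluate the theorems on one family and report no simulations. Let

$$\theta_1=(1,\,1+\rho-\Delta),\qquad\theta_2=(0,1),\tag{6}$$

with $\Delta=n^{-\beta}$. Then $w_2\to1$, and expanding the formula for $D_2$ gives $D_2\sim\Delta^2/V$ with $V=2\rho^2+4$. Up to factors $1+o(1)$, the regrets are as follows.

| Gap exponent | AMVTS | Any pull-efficient policy |
|---|---|---|
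| $0<\beta<1/3$ | $(1-3\beta)Vn^{2\beta}\log n$ | at least $(1-2\beta)Vn^{2\beta}\log n$ |
| $1/3\le\beta<1/2$ | $O(n^{2/3})$ | at least $(1-2\beta)Vn^{2\beta}\log n$ |

The ratio is at least 2 for $\beta=1/4$ and at least 4 for $\beta=3/10$. It grows as a power of $n$ for $\beta>1/3$.

## 6 Conclusion

We found the leading term of the optimal regret for Gaussian mean-variance bandits, uniformly over the gaps, and gave a Thompson Sampling algorithm that attains it. We did not optimize the dependence of the remainder on $K$ and $\Theta$. That question and the extension to other reward families are left open.

# Supplementary Material

We regard the rewards of each arm as drawn in advance. In Theorems 1 and 3 it suffices to take $\varepsilon$ below a small constant and to obtain factors $1\pm C\varepsilon$, since $\varepsilon$ can then be rescaled.

## S-1 Proof of Lemma 1

Put $\zeta_t=X_t-\mu_{A_t}$, and let $S_{i,s}$ be the sum of the first $s$ centered rewards of arm $i$. The $\zeta_t$ are martingale differences with conditional variances $\sigma_{A_t}^2$. Expanding the square in Definition 2 gives

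$$R_n=\mathbb EQ_n-\frac1n\mathbb E\Big(\sum_t\zeta_t\Big)^2+2\,\mathbb E\sum_i(\mu_i-\bar\mu)S_{i,T_{i,n}}.$$

The middle term is at most $C$ in absolute value.

Let $V_{ij}=\sup_{s\ge0}\big(2|\Gamma_{ij}S_{i,s}|-\varepsilon\Gamma_{ij}^2s/2\big)$. A Gaussian random walk with drift $-a<0$ and step variance $b$ ever exceeds $u$ with probability at most $e^{-2au/b}$. Applying this to both signs gives $\mathbb EV_{ij}\le8\sigma_i^2/\varepsilon$. Since $\mu_i-\bar\mu=\sum_jT_{j,n}\Gamma_{ij}/n$,

$$2\Big|\sum_i(\mu_i-\bar\mu)S_{i,T_{i,n}}\Big|\le\sum_{i,j}\frac{T_{j,n}}n\Big(\frac\varepsilon2\Gamma_{ij}^2T_{i,n}+V_{ij}\Big)\le\varepsilon Q_n+\sum_{i,j}V_{ij}.$$

Taking expectations proves the lemma. ∎

## S-2 Properties of the divergence

**Lemma S-1.** There is a compact $\Theta'\supseteq\Theta$ such that the following hold whenever $\nu\in\Theta^K$, $\Delta_i>0$ and $0<\varepsilon\le c$.

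(a) $c\Delta_i^2\le D_i\le C\Delta_i^2$.

(b) If $\|\theta-\theta_i\|\le\varepsilon\Delta_i$ and $|x-\mathrm{MV}_1|\le\varepsilon\Delta_i$, then $|D(\theta,x)-D_i|\le C\varepsilon D_i$.

(c) $D(\theta_i,\mathrm{MV}_1+\varepsilon\Delta_i)$ is attained at some $\theta_i'\in\Theta'$ with $\|\theta_i'-\theta_i\|\le C\Delta_i$.

*Proof.* Take $\theta,x$ as in (b). Both $\theta$ and the feasible point $(\mu_1,\sigma_1^2-\varepsilon\Delta_i)$ lie in a fixed compact neighborhood of $\Theta$, so $D(\theta,x)\le C$. The condition $\mathrm{KL}(\theta,\theta')\le C$ bounds $v'$ above and below, and then bounds $m'$. The infimum is therefore attained in a fixed compact set $\Theta'$.

On any compact rectangle of parameters,

$$\mathrm{KL}(\theta,\theta')\asymp\|\theta-\theta'\|^2,\qquad|\nabla\mathrm{KL}(\theta,\theta')|\le C\|\theta-\theta'\|.$$

Hence $\sqrt{\mathrm{KL}}$ is Lipschitz there in both arguments. A minimizer for the level $x$ becomes feasible for the level $x'$ when its variance is lowered by $|x-x'|$. Comparing minimizers in both directions gives

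$$\big|\sqrt{D(\theta,x)}-\sqrt{D_i}\big|\le C\varepsilon\Delta_i.\tag{S-1}$$

Every point feasible for $D_i$ is at distance at least $\Delta_i$ from $\theta_i$. This gives the lower bound in (a). For the upper bound, use the point $(\mu_i,\sigma_i^2-\Delta_i)$ when $\Delta_i\le c$, and use $D_i\le C$ otherwise. Part (b) follows from (a) and (S-1). Finally, $\mathrm{KL}(\theta_i,\theta_i')\le C\Delta_i^2$ gives (c). ∎

The only critical point of $\mathrm{KL}(\theta_i,\cdot)$ is $\theta_i$, so the minimizer for $D_i$ lies on the line $\rho m-v=\mathrm{MV}_1$. For $\rho>0$, substituting $m=(\mathrm{MV}_1+v)/\rho$ and differentiating in $v$ gives (3). For $\rho=0$, the minimizer is $(\mu_i,\sigma_1^2)$.

## S-3 Proofs of the sampling lemmas

### S-3.1 Proof of Lemma 2

Drop the indices $i,s$. Put $r=s-1$ and

$$Z=\sqrt{s/v}\,(m-\hat\mu),\qquad W=\hat\sigma^2/v,\qquad\xi=\sqrt r\log W.$$

Then $\Lambda=Z^2/2+rh(e^{\xi/\sqrt r})$ and $dZ\,d\xi=\sqrt{sr}\,v^{-3/2}dm\,dv$. Under (4), the pair $(Z,\xi)$ therefore has density proportional to $e^{-\Lambda+\sqrt\Lambda}$.

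Now evaluate $(Z,\xi)$ at the true parameter and regard it as a function of the data. Then $Z\sim\mathcal N(0,1)$ and $rW\sim\chi_r^2$ are independent, so $(Z,\xi)$ has density proportional to $e^{-\Lambda}$.

We have $\Lambda\le1$ on $[-1,1]^2$, and $rh(e^{\xi/\sqrt r})\ge c\min\{\xi^2,|\xi|\}$ everywhere. Thus, in the $(Z,\xi)$-plane,

$$\text{area}\{\Lambda\le y\}\le C(1+y)^2.\tag{S-2}$$

Both normalizing constants are consequently bounded above and below, uniformly in $s$. By (S-2), each tail probability is at most

$$C\sum_{j\ge\lfloor y\rfloor}(j+2)^2e^{-j+\sqrt{j+1}}\le Ce^{-y+2\sqrt y}.\qquad∎$$

We record a deterministic fact for later use. We have $\Lambda_{i,s}(\theta)\ge(s-1)\mathrm{KL}(\hat\theta_{i,s},\theta)$. If $\mathrm{KL}(\theta,\theta')\le y\le1$, then $v/v'$ is bounded above and below, $|v/v'-1|\le C\sqrt y$, and $|m-m'|\le\sqrt{2v'y}$. Hence there is a constant $c_0>0$ such that, for $0<x\le d$,

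$$\begin{aligned}\Lambda_{i,s}^*\le c_0sx^2&\implies\|\hat\theta_{i,s}-\theta_i\|\le x/2,\\ \max\{\Lambda_{i,s}^*,\Lambda_{i,s}(\theta)\}\le c_0sx^2&\implies\|\theta-\theta_i\|\le x.\end{aligned}\tag{S-3}$$

### S-3.2 Proof of Lemma 3

A star denotes a value at the true parameter $(\mu,\sigma^2)$. Let $b_0$ be a quarter of the smallest variance in $\Theta$, and let $b=b_0/(\sqrt s(1+\Lambda^*))$. Every point of the box

$$\sigma^2-2b\le v\le\sigma^2-b,\qquad|m-\mu|\le b/(\rho+2)$$

is $x$-favorable. We claim that $|\Lambda-\Lambda^*|\le C$ on this box.

Put $u=\sigma^2/v$, so that $1\le u\le2$ and $u-1\le Cb$. Then $Z^2=u(Z^*+O(\sqrt s\,b))^2$. Since $|Z^*|\le\sqrt{2\Lambda^*}$, this differs from $(Z^*)^2$ by at most $C$. Next,

$$rh(W^*u)-rh(W^*)=\tfrac r2(W^*-1)(u-1)+rh(u).$$

The last term is at most $Crb^2\le C$. The inequality $|W-1|\le C(\sqrt{h(W)}+h(W))$ gives $\sqrt r\,|W^*-1|\le C(1+\Lambda^*)$, so the first term is also bounded. This proves the claim.

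The box has area at least $cb^2$, and the normalized density (4) is at least $cs\,e^{-\Lambda^*+\sqrt{\Lambda^*}}$ on it. Writing $G=G_{i,s}(x)$, we obtain

$$G\ge c(1+\Lambda^*)^{-2}e^{-\Lambda^*+\sqrt{\Lambda^*}}.$$

By (S-2), for every $y\ge0$,

$$\mathbb E\big[G^{-1};\Lambda^*\ge y\big]\le C\sum_{j\ge\lfloor y\rfloor}(j+2)^4e^{-\sqrt j}\le Ce^{-\sqrt y/2}.$$

In particular, $\mathbb EG^{-1}\le C$. Take $y=c_0sx^2$. On $\{\Lambda^*<y\}$, (S-3) and Lemma 2 give $1-G\le Ce^{-y/2}$, because every point within distance $x$ of $\theta_i$ is $x$-favorable. Therefore $\mathbb E[(1-G)/G]\le Ce^{-cx\sqrt s}$. Summing over $s$ proves the lemma. ∎

### S-3.3 Exceptional rounds

Let round $t$ lie in epoch $k$, with $i=A_t$ and $s=T_{i,t-1}$. Call the round *$x$-exceptional* if at least one of the following holds:

- (E1) $F_k(\tilde\theta_{i,t})<F_k(\theta_j)-x$ for some arm $j$;
- (E2) $\Lambda_{i,s}^*>c_0sx^2$;
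- (E3) $|\bar m_k-\mu_{a_k}|>x$.

**Lemma S-2.** For $0<x\le d$, the expected number of $x$-exceptional rounds is at most $C/x^2$. In every other round:

(a) $\|\hat\theta_{i,s}-\theta_i\|\le x$ and $\mathrm{MV}(\tilde\theta_{i,t})\ge\mathrm{MV}_1-P_{k,1}-5x$;

(b) if $g_{k,i}\ge\gamma\ge12x$, then $\tilde\Lambda_{i,t}>c_0s\gamma^2/4$.

*Proof.* For (E1) we use the argument of Agrawal and Goyal (2013). Fix $j$, and let $E$ be the event that all other arms have scores below $F_k(\theta_j)-x$. Given the past, $E$ is independent of the draw of arm $j$. For (E1) to hold with this $j$, $E$ must occur and that draw must be unfavorable. If $E$ occurs and the draw is favorable, arm $j$ is pulled. Hence

$$\mathbb P(\text{(E1) holds with }j\mid\text{past})\le\Big(\frac1{G_{j,T_{j,t-1}}(x)}-1\Big)\mathbb P(A_t=j\mid\text{past}).$$

Arm $j$ is pulled at most once at each sample size. Summing over $t$ and $j$ and applying Lemma 3 gives $C/x^2$.

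By Lemma 2, the expected number of rounds with (E2) is at most $C\sum_se^{-c_0sx^2/2}\le C/x^2$.

For (E3), the anchor has at least $t_k/(2K)$ samples. The Gaussian maximal inequality gives

$$\mathbb P(\exists s\ge s_0:|\hat\mu_{j,s}-\mu_j|>x)\le2e^{-s_0x^2/(2\sigma_j^2)}.$$

After a union bound over $j$, the expected count is at most $C\sum_kt_ke^{-ct_kx^2}\le C/x^2$.

Now take a round that is not exceptional. Let $F_k^\circ$ be $F_k$ with $\mu_{a_k}$ in place of $\bar m_k$. Then $|F_k^\circ-F_k|\le2x$ and $F_k^\circ(\theta_j)=\mathrm{MV}_1-P_{k,j}$. Therefore

$$F_k^\circ(\tilde\theta_{i,t})\ge\mathrm{MV}_1-\min_jP_{k,j}-5x.$$

Together with $\mathrm{MV}\ge F_k^\circ$ and (S-3), this gives (a). In case (b), the Lipschitz property gives $\|\tilde\theta_{i,t}-\theta_i\|\ge g_{k,i}-5x>\gamma/2$. The conclusion follows from (S-3) with $\gamma/2$ in place of $x$. ∎

### S-3.4 Proof of Lemma 4

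It suffices to prove the bound for $z_k/K$. Let $C_0$ be a large constant. Epochs with $t_k\le C_0/x^2$ contribute at most $2C_0/x^2$, so consider the others.

For $l\ge0$, put $\gamma_l=2^{l-1}x$. Let $N_{k,l}$ count the rounds of epoch $k$ with $g_{k,A_t}\ge\gamma_l$. Only levels $\gamma_l\le d$ matter, and

$$t_kz_k/K\le t_kx/2+\sum_l\gamma_lN_{k,l}.$$

Put $s_{k,l}=(t_k\gamma_l^2)^{1/4}/\gamma_l^2$. At most $Ks_{k,l}$ rounds use an arm with fewer than $s_{k,l}$ earlier pulls. For $C_0$ large enough,

$$\sum_l\gamma_lKs_{k,l}\le Ct_kx\,(t_kx^2)^{-3/4}\le t_kx/4.$$

Let $N'_{k,l}$ count the remaining rounds in $N_{k,l}$. By Lemma S-2(b), each is either $(\gamma_l/12)$-exceptional or has $\max_i\tilde\Lambda_{i,t}\ge c(t_k\gamma_l^2)^{1/4}$. Lemmas S-2 and 2 give

$$\mathbb E\sum_kN'_{k,l}\le\frac C{\gamma_l^2}+C\sum_kt_ke^{-c(t_k\gamma_l^2)^{1/4}}\le\frac C{\gamma_l^2}.$$

If $z_k/K>x$, then $t_k\le\frac4x\sum_l\gamma_lN'_{k,l}$. Summing over $k$ and taking expectations gives at most $\frac Cx\sum_l\gamma_l^{-1}\le C/x^2$. ∎

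## S-4 Proof of Theorem 1

### S-4.1 Notation and decomposition

If $n\le2K$, then $R_n\le C$ and there is nothing to prove. Otherwise, let the algorithm run to the end of epoch $M$. This takes fewer than $2n$ rounds, and $\lambda_k<1$ for $k\le M$. All sums over epochs stop at $M$. Write $H=H_n$.

For a round $t$ in epoch $k$, put $\omega_t=\Delta_{A_t}+(\mu_{A_t}-\mu_{a_k})^2$. The triangle inequality gives

$$\sqrt{t_k}\,|\mu_{a_k}-\mu_{a_M}|\le\sum_{k\le l<M}2^{-(l-k)/2}\sqrt{t_l}\,|\mu_{a_{l+1}}-\mu_{a_l}|.$$

By Young's convolution inequality,

$$\sum_kt_k(\mu_{a_k}-\mu_{a_M})^2\le12\sum_{k<M}t_k(\mu_{a_{k+1}}-\mu_{a_k})^2.$$

Choose $m=\mu_{a_M}$ in (2), and use $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$. This yields

$$Q_n\le C+(1+\varepsilon)\sum_t\omega_t+\frac C\varepsilon\sum_{k<M}t_k(\mu_{a_{k+1}}-\mu_{a_k})^2.\tag{S-4}$$

This inequality holds for any weights.

Define $\delta_i=\max\{\Delta_i,(w_i/n)^{1/3}\}$ and $n_i=n\delta_i/w_i$, with $n_i=\infty$ if $w_i=0$. Then:

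- a resolvable arm has $\delta_i=\Delta_i$ and $e^{\ell_i}=n_i\Delta_i^2$;
- any other arm has $\delta_i=\eta_i/n\le H/n$;
- whenever $w_i>0$, we have $1/(n_i\delta_i)=\eta_i/n$.

We also use $\Gamma_{ij}^2\le Cp(\Gamma_{ij})$ and the geometric-sum bound

$$\sum_kt_kb\,\mathbf 1\{\lambda_kb\le u\}\le2nu\qquad(b,u\ge0).\tag{S-5}$$

### S-4.2 Bounding the loss of the anchors

Put

$$y_k=\min\{\delta_{a_k},\lambda_kw_{a_k}\}=\delta_{a_k}\min\{1,t_k/n_{a_k}\},\qquad Y=\max\{H/n,y_1,\dots,y_M\}.$$

Comparing with arms $a_k$ and 1 shows that $\min_jP_{k,j}\le y_k$. By (5),

$$\Delta_{a_{k+1}}+\lambda_kp(\mu_{a_{k+1}}-\mu_{a_k})\le y_k+z_k.\tag{S-6}$$

Call epoch $k$ *late* if $t_k>n_i/4$ for some arm $i$ with $\delta_i\le4Y$. This notion depends on the whole trajectory, and we use it only in pathwise inequalities.

**Lemma S-3.** $\mathbb EY+\mathbb E\sum_{k\text{ late}}z_k\le CH/n$.

*Proof.* For pairs $(i,k)$ with $t_k>n_i/4$, put $x_{ik}=\delta_i\sqrt{n_i/t_k}/(56K)$. Summing over these pairs, let $B=\sum z_k\mathbf 1\{z_k>x_{ik}\}$. For each $i$, we have $\sum_k\sqrt{n_i/t_k}\le7$ over the same range. Hence

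$$\sum_{k\text{ late}}z_k\le\sum_{i:\delta_i\le4Y}\sum_kx_{ik}+B\le\frac Y2+B.\tag{S-7}$$

Lemma 4 gives $\mathbb P(z_k>x)\le C/(t_kx^2)$ for all $x>0$. Integrating, $\mathbb E[z_k;z_k>x]\le C/(t_kx)$. Therefore

$$\mathbb EB\le C\sum_{i:w_i>0}\ \sum_{k:t_k>n_i/4}\frac1{\delta_i\sqrt{n_it_k}}\le C\sum_{i:w_i>0}\frac1{n_i\delta_i}\le\frac{CH}n.$$

Next, put $b_k=\sum_{i\text{ resolvable}}2\lambda_kw_i\mathbf 1\{z_k>\Delta_i/2\}$. Lemma 4 gives $\mathbb E\sum_kb_k\le CH/n$. We claim that, for $k<M$,

$$y_{k+1}\le\max\{y_k,H/n\}+z_k\mathbf 1\{k\text{ late}\}+b_k.\tag{S-8}$$

Let $i=a_{k+1}$. There are three cases.

1. *Arm $i$ is not resolvable.* Then $y_{k+1}\le\delta_i\le H/n$.
2. *Arm $i$ is resolvable and $t_k>n_i/4$.* Then $y_{k+1}\ge\delta_i/2$, so $\delta_i\le2Y$ and $k$ is late. By (S-6), $y_{k+1}\le\Delta_i\le y_k+z_k$.
3. *Arm $i$ is resolvable and $t_k\le n_i/4$.* Then $y_{k+1}=2\lambda_kw_i\le\Delta_i/2$. If $z_k>\Delta_i/2$, we have $y_{k+1}\le b_k$. Otherwise (S-6) gives $\Delta_i/2\le y_k$.

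This proves (S-8). Since $y_1\le C/n$ and $H\ge1$, iterating (S-8) and using (S-7) gives

$$Y\le CH/n+Y/2+B+\sum_kb_k.$$

Thus $\mathbb EY\le CH/n$. The bound on the late epochs follows from (S-7). ∎

### S-4.3 Bounding the movement of the anchors

Suppose epoch $k$ is not late. Then $t_k\le n_{a_k}/4$, since otherwise $\delta_{a_k}\le4y_k\le4Y$ and the epoch would be late. For $k<M$, the same reasoning gives $t_k\le n_{a_{k+1}}/4$. Consequently,

$$\lambda_kw_{a_k}\le Y,\qquad\text{and}\qquad\lambda_kw_{a_{k+1}}\le Y/2\ \text{ if }k<M.\tag{S-9}$$

For $k<M$, put $q_k=\lambda_kp(\mu_{a_{k+1}}-\mu_{a_k})$. If $k$ is not late, then $q_k\le2\lambda_k(w_{a_k}+w_{a_{k+1}})\le3Y$. If $q_k>3Y$, the epoch is therefore late, and (S-6) gives $q_k\le2z_k$.

To sum the terms with $q_k\le3Y$, apply (S-5) separately to each of the $K^2$ possible pairs of anchors. We obtain

$$\sum_{k<M}q_k\le6K^2Y+2\sum_{k\text{ late}}z_k.$$

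By Lemma S-3,

$$\mathbb E\sum_{k<M}t_k(\mu_{a_{k+1}}-\mu_{a_k})^2\le Cn\,\mathbb E\sum_{k<M}q_k\le CH.\tag{S-10}$$

### S-4.4 Bounding the irregular rounds

For a round $t$ in epoch $k$, write $i=A_t$ and $j=a_k$. Call the round *regular* if $i$ is resolvable and $w_j\le\varepsilon^2w_i$. We split the other rounds into three classes.

1. *The epoch is late and $P_{k,i}\le2Y$.* Then $\Delta_i\le2Y$ and $\lambda_kp(\Gamma_{ij})\le2Y$. There are fewer than $2n$ rounds, and (S-5) applies to each pair $(i,j)$. The sum of $\omega_t$ over this class is at most $CnY$.
2. *The epoch is late and $P_{k,i}>2Y$.* Then $P_{k,i}\le2g_{k,i}$, so $\omega_t\le CP_{k,i}/\lambda_k\le Cg_{k,i}/\lambda_k$. The sum over this class is at most $Cn\sum_{k\text{ late}}z_k$.
3. *The epoch is not late.* By (S-9), $\lambda_kw_j\le Y$. If $i$ is resolvable, irregularity gives $\lambda_kw_i\le Y/\varepsilon^2$. If it is not, then $\delta_i\le Y$, so $t_k\le n_i/4$ and $\lambda_kw_i\le Y$. Since $\omega_t\le2(w_i+w_j)$, applying (S-5) to each arm bounds the sum by $CnY/\varepsilon^2$.

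By Lemma S-3,

$$\mathbb E\sum_{t\text{ irregular}}\omega_t\le C\varepsilon^{-2}H.\tag{S-11}$$

### S-4.5 Bounding the regular rounds

Fix a resolvable arm $i$. Each regular pull of it has

$$\omega_t\le\Delta_i+(|\Gamma_i|+\varepsilon\sqrt{w_i})^2\le(1+3\varepsilon)w_i.$$

Put $s_i=(1+C_1\varepsilon)(\ell_i+1/\varepsilon)/D_i$, with $C_1$ a large constant. Set aside the $(\varepsilon\Delta_i)$-exceptional rounds, whose expected number is at most $C/(\varepsilon\Delta_i)^2$. Also set aside the at most $s_i$ pulls of arm $i$ for which $T_{i,t-1}-1<s_i$. We count the remaining regular pulls in two ranges.

*Range 1: $t_k\le n_i/\varepsilon$.* Here

$$P_{k,1}\le\lambda_kw_j\le\varepsilon^2\lambda_kw_i=\varepsilon^2\Delta_it_k/n_i\le\varepsilon\Delta_i.$$

By Lemmas S-2(a) and S-1(b), for $C_1$ large enough,

$$\tilde\Lambda_{i,t}\ge s_i\,D\big(\hat\theta_{i,T_{i,t-1}},\mathrm{MV}_1-6\varepsilon\Delta_i\big)\ge(1-C\varepsilon)s_iD_i\ge\frac{\ell_i+1/\varepsilon}{1-\varepsilon}.$$

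Since $2\sqrt y\le\varepsilon y+1/\varepsilon$, Lemma 2 bounds the probability of this by $Ce^{-\ell_i}$ in each round. The range contains at most $2n_i/\varepsilon$ rounds. The expected count is therefore at most $C/(\varepsilon\Delta_i^2)$.

*Range 2: $t_k>n_i/\varepsilon$.* Regularity gives $\Gamma_{ij}^2\ge\Gamma_i^2/2-\varepsilon^2w_i$. For small $\varepsilon$,

$$g_{k,i}\ge P_{k,i}-P_{k,1}\ge\lambda_k\big(\Delta_i+c\Gamma_{ij}^2-\varepsilon^2w_i\big)\ge c\lambda_kw_i=c\Delta_i\frac{t_k}{n_i}\ge12\varepsilon\Delta_i.$$

Also $s_i\ge c(\ell_i+1)/\Delta_i^2$. Lemma S-2(b) now gives

$$\tilde\Lambda_{i,t}\ge c(\ell_i+1)(t_k/n_i)^2\ge2\ell_i+2t_k/n_i,$$

again for small $\varepsilon$. By Lemma 2, the expected count is at most

$$Ce^{-\ell_i}\sum_kt_ke^{-t_k/n_i}\le Ce^{-\ell_i}n_i=C/\Delta_i^2.$$

Altogether, arm $i$ has at most $(1+C\varepsilon)\ell_i/D_i+C/(\varepsilon\Delta_i)^2$ regular pulls in expectation. Thus

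$$\mathbb E\sum_{t\text{ regular}}\omega_t\le(1+C\varepsilon)\Phi_n+C\varepsilon^{-2}H.$$

Insert this, (S-10) and (S-11) into (S-4), and apply Lemma 1. ∎

## S-5 Proofs of Theorem 3 and Corollary 1

### S-5.1 Two tools

The first is a finite-sample form of the change of measure of Lai and Robbins (1985).

**Lemma S-4.** Let $\nu,\nu'\in(\Theta')^K$ differ only in arm $i$, and put $D'=\mathrm{KL}(\theta_i,\theta_i')>0$. For every policy and all $s,\varepsilon>0$,

$$\mathbb P_\nu(T_{i,n}\le s)\le e^{(1+\varepsilon)sD'}\,\mathbb P_{\nu'}(T_{i,n}\le s)+\frac C{\varepsilon^2sD'}.$$

*Proof.* The log-likelihood ratio of one reward is a quadratic polynomial with coefficients $O(\|\theta_i-\theta_i'\|)$. Under $\nu$ it has mean $D'$ and variance at most $CD'$. By Kolmogorov's inequality, its first $\lfloor s\rfloor$ partial sums are all at most $(1+\varepsilon)sD'$, except with probability $C/(\varepsilon^2sD')$. When they are, and $T_{i,n}\le s$, the likelihood ratio of the history is at most $e^{(1+\varepsilon)sD'}$. ∎

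For the second tool, let $\varphi(L)=2$ for $L\le1$ and $\varphi(L)=L^{-2/3}(2+\log L)$ for $L>1$. This function is nonincreasing. Define $\psi(\Delta,0)=0$ and

$$\psi(\Delta,w)=(n^2w)^{1/3}\varphi\Big(\frac{n\Delta^3}w\Big)=\min\Big\{\frac w{\Delta^2},(n^2w)^{1/3}\Big\}\Big(2+\log_+\frac{n\Delta^3}w\Big).$$

By Lemma S-1(a), $\Psi_n\asymp1+\sum_i\psi(\Delta_i,w_i)$.

The first expression shows that $\psi$ is nonincreasing in $\Delta$ and nondecreasing in $w$. The second shows that $\psi(\varepsilon\Delta,w)\le\varepsilon^{-2}\psi(\Delta,w)$ and that $\psi/w$ is nonincreasing in $w$. Hence $\psi$ is subadditive in $w$, and $\psi(\Delta,aw)\le a\psi(\Delta,w)$ for $a\ge1$.

### S-5.2 Proof of Theorem 3

Write $\Phi,H,\Psi$ for the values at $\nu$. Obtain $\nu^{(i)}$ by replacing $\theta_i$ with the point $\theta_i'$ of Lemma S-1(c). Then $D_i'=\mathrm{KL}(\theta_i,\theta_i')$ lies in $[D_i,(1+C\varepsilon)D_i]$.

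*Step 1: a lower bound on the pulls.* In $\nu^{(i)}$, each arm $j\ne i$ has gap $\Delta_j'\ge\max\{\Delta_j,\varepsilon\Delta_i\}$ and weight $w_j'\le C(w_i+w_j)$. The properties of $\psi$ give $\Psi_n(\nu^{(i)})\le C\varepsilon^{-2}\Psi$. In this instance, $T_{i,n}\le n/2$ implies $Q_n\ge\varepsilon n\Delta_i/2$. By the hypothesis, Lemma 1 and Markov's inequality,

$$\mathbb P_{\nu^{(i)}}(T_{i,n}\le n/2)\le\frac{C\kappa\Psi}{\varepsilon^3n\Delta_i}=C\varepsilon e^{-u_i},\qquad u_i:=\log\frac{\varepsilon^4n\Delta_i}{\kappa\Psi}.$$

Let $I$ be the set of suboptimal arms with $u_i\ge\varepsilon^{-3}$. An arm $i\in I$ has $n\Delta_i>\Psi\ge\eta_i$. It is therefore resolvable, and $u_i\le\log(n\Delta_i/\eta_i)=\ell_i$.

For $i\in I$, put $s_i=u_i/((1+\varepsilon)D_i')\le C\ell_i/\Delta_i^2$. Since $n\Delta_i^2\ge e^{\ell_i}$, we have $s_i/n\le C\ell_ie^{-\ell_i}\le1/2$ for small $\varepsilon$. Lemma S-4 gives

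$$\mathbb P_\nu(T_{i,n}\le s_i)\le C\varepsilon\qquad(i\in I).\tag{S-12}$$

*Step 2: the cost of these pulls.* Let $U=(\bar\mu-\mu_1)^2$. Considering the two values of the minimum separately gives

$$\Delta_i+(\mu_i-\bar\mu)^2\ge(1-\varepsilon)w_i-\varepsilon^{-1}\min\{w_i,U\}.\tag{S-13}$$

Let $J$ be a most pulled arm. By (2), $\Delta_J$ and $(\mu_J-\bar\mu)^2$ are both at most $KQ_n/n$. Hence

$$U\le2w_J+2KQ_n/n,\qquad(n^2w_J)^{1/3}\le\max\{n\Delta_J,\eta_J\}\le KQ_n+H.$$

Using $\min\{w_i,w_J\}\le w_i^{2/3}w_J^{1/3}$, we obtain, for $i\in I$,

$$s_i\min\{w_i,U\}\le Cs_i\Big(\big(\tfrac{w_i}n\big)^{2/3}+\tfrac1n\Big)(Q_n+H)\le C\ell_ie^{-2\ell_i/3}(Q_n+H)\le C\varepsilon^2(Q_n+H).$$

Together with (2) and (S-13), this gives

$$Q_n\ge(1-\varepsilon)\sum_{i\in I}s_iw_i\mathbf 1\{T_{i,n}>s_i\}-C\varepsilon(Q_n+H).$$

Take expectations and use (S-12):

$$\mathbb EQ_n\ge(1-C\varepsilon)\sum_{i\in I}\frac{w_i}{D_i}u_i-CH.$$

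*Step 3: comparison with $\Phi$.* A resolvable arm has

$$u_i=\ell_i-\log(\Psi/\eta_i)-\log(\kappa/\varepsilon^4).$$

Moreover, $w_i/D_i\le C\eta_i$ and $\eta_i\log(\Psi/\eta_i)\le\varepsilon\Psi+\eta_i\log(1/\varepsilon)$. Therefore

$$\sum_{i\in I}\frac{w_i}{D_i}u_i\ge\sum_{i\text{ resolvable}}\frac{w_i}{D_i}(u_i-\varepsilon^{-3})\ge(1-C\varepsilon)\Phi-C(\varepsilon^{-3}+\log\kappa)H.$$

Lemma 1 completes the proof. ∎

### S-5.3 Proof of Corollary 1

Theorem 1, applied on $\Theta'$, shows that AMVTS meets the hypothesis of Theorem 3 with a constant $\kappa$. The two theorems together give (b).

In (a), $H_n$ is bounded and $\Phi_n=C^*\log n+O(1)$, so (b) gives the limit. For a consistent policy, apply Theorem 3 with $\kappa=O(n^\alpha)$. Let $n\to\infty$, then $\alpha\to0$, and then $\varepsilon\to0$.

For (c), subadditivity gives

$$\psi(\Delta_i,w_i)\le\psi(\Delta_i,\Delta_i)+2(n|\Gamma_i|)^{2/3}.$$

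With $L=n\Delta_i^2$, the first term on the right equals $\sqrt n\,L^{1/6}\varphi(L)\le C\sqrt n$.

For the last assertion, take the instance (6) with $n\Delta^3$ equal to a large constant. Apply Theorem 3 with $\kappa=1$ and $\varepsilon=1/2$. Either $R_n(\nu^{(2)})>\Psi_n(\nu^{(2)})$, or $R_n(\nu)\ge\Phi_n/2-CH_n$. For large $n$, both right-hand sides are at least a positive constant times $n^{2/3}$. ∎

## S-6 Proof of Theorem 4

Write $\Delta=\Delta_2$ and $w=w_2$.

(a) Fix a small $\varepsilon$ and $0<\alpha<1/2-\beta$. Let $\nu_n'$ be the alternative from Lemma S-1(c). Its gap is at least $\varepsilon\Delta$, and its divergence satisfies $D_2\le D'\le(1+C\varepsilon)D_2$. Pull-efficiency and Markov's inequality give

$$\mathbb P_{\nu_n'}(T_{2,n}\le n/2)+\mathbb P_{\nu_n}(T_{2,n}>n/2)=O(n^{\alpha+2\beta-1}).$$

Put $s=(1-2\beta-2\alpha)\log n/((1+\varepsilon)D')$, which is $o(n)$. By Lemma S-4, $\mathbb P_{\nu_n}(T_{2,n}\le s)\to0$. Hence $s<T_{2,n}\le n/2$ with probability tending to one. On this event, (2) gives $Q_n\ge(1-s/n)sw$. Apply Lemma 1, and let $\alpha,\varepsilon\to0$.

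(b) If $\Delta<1/n$, then $T_{2,n}\le\Delta^{-2}$ trivially. Otherwise, run the policy until round $N=\lceil nw/\Delta\rceil$, so that $n\le N\le Cn^2$.

If $T_{2,N}\le N/2$, then (2) gives $Q_N\ge wT_{2,N}/2$. If not, then $Q_N\ge N\Delta/2\ge nw/2$. In both cases $T_{2,n}\le2Q_N/w$. Since $\Psi_N\le C(w/\Delta^2)\log(eN)$, the hypothesis and Lemma 1 give $\mathbb ET_{2,n}=O(n^{3\alpha}/\Delta^2)$ for every $\alpha>0$. ∎

## S-7 Proof of Theorem 2

In this section the implied constants may depend on the instance and on the weights.

(a) Fix a suboptimal arm $i$ and a small $\varepsilon$. After a deterministic number of epochs, $P_{k,1}\le\lambda_k\le\varepsilon\Delta_i$. The argument for Range 1 in Section S-4.5 then applies to all pulls of arm $i$, with $\log n$ in place of $\ell_i$. It gives

$$\mathbb ET_{i,n}\le(1+C\varepsilon)\frac{\log n}{D_i}+O_\varepsilon(1).$$

Optimal arms have $w_i=0$, and $Q_n\le\sum_iw_iT_{i,n}$ by (2). Lemma 1 therefore gives $\limsup R_n/\log n\le C^*$. In particular the policy is consistent, and Corollary 1(a) gives the matching lower bound.

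(b) *Upper bound.* Let $c_1\le1$ be the least nonzero value of $p(\Gamma_{ij})$, and put $\gamma=c_1\lambda_M$. Choose $k_0$ so that $\lambda_{k_0}$ is at most half of every positive gap. For $k_0\le k\le M$, every suboptimal arm has $g_{k,i}\ge\Delta_i-\lambda_k\ge\gamma$. If $a_k$ is optimal, every arm with $\mu_i\ne\mu_{a_k}$ also has $g_{k,i}\ge\gamma$.

Call epoch $k$ *calm* if $k_0<k\le M$ and $z_{k-1},z_k\le\gamma/2$. By (5), a calm epoch has an optimal anchor and $\mu_{a_{k+1}}=\mu_{a_k}$. By Lemma 4, the other epochs have expected total length $O(\gamma^{-2})$. They contribute $O(\gamma^{-2})$ to the expectation of (S-4) with $\varepsilon=1$.

In a calm epoch, $\omega_t=0$ unless $g_{k,A_t}\ge\gamma$. By Lemma S-2(b), for a large constant $C_2$, each round with $g_{k,A_t}\ge\gamma$ is of one of three kinds:

- it is $(\gamma/12)$-exceptional;
- it uses an arm with fewer than $C_2\gamma^{-2}\log n$ earlier pulls;
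- it has $\max_i\tilde\Lambda_{i,t}\ge2\log n$.

By Lemmas S-2 and 2, the expected number of such rounds is $O(\gamma^{-2}\log n)$. Lemma 1 gives the upper bound.

*Lower bound.* Let arms 1 and 2 be optimal, with different means, and take a consistent policy. For $i\in\{1,2\}$, lowering $\sigma_i^2$ slightly makes arm $i$ uniquely optimal, with an arbitrarily small divergence $D'$.

Put $s=\log n/(4D')$. Under this alternative, consistency, Lemma 1 and Markov's inequality give $\mathbb P(T_{i,n}\le s)=O(n^{-3/4})$. Lemma S-4 with $\varepsilon=1$ then gives $\mathbb P_\nu(T_{i,n}\le s)\to0$.

Thus, for every $L$, both arms receive at least $L\log n$ pulls with probability tending to one. On that event, (2) gives $Q_n\ge\frac12\Gamma_{12}^2L\log n$. Since $L$ is arbitrary, Lemma 1 shows that $R_n/\log n\to\infty$. ∎
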